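# How Many Tokens Does a Graph Prompt Need? A Width-Free Analysis of Data Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph prompt can make a frozen graph convolutional network (GCN) behave as if its input had been edited. We ask how many shared tokens are needed to simulate an edit on all graphs within error $\epsilon$, when node features take $r$ values. **First**, for full-rank Leaky-ReLU GCNs of fixed depth, $r^{\tilde O(1/\epsilon^2)}$ tokens suffice. The bound does not depend on the width, the condition numbers, or the number and size of the graphs. **Second**, from depth two on, the exponent is optimal up to powers of $\log(1/\epsilon)$. With only two node types, one fixed edge-deletion rule can require $\exp(\epsilon^{-2+o(1)})$ tokens, where a linear GCN needs one. In particular, the eigenvalue bound of Wang, Sun and Cheng can underestimate the number of GPF-Plus tokens exponentially. **Third**, at constant error, dropping the full-rank hypothesis raises the cost from polynomial to exponential in $r$, even when every graph has an error-free prompt.

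## 1 Introduction

Graph prompting adapts a pre-trained model by changing its input and leaving its weights alone. A common explanation of its success is that prompts simulate data operations, such as deleting edges or masking features (Fang et al., 2023; Sun et al., 2023). Wang, Sun and Cheng (2025) develop this explanation for non-linear GCNs. On a single graph, they identify full-rank weights as a condition for error-free simulation. On a batch, they argue that the number of tokens hardly grows with the number of graphs.

The batch statement is what would make prompting economical. However, its justification relies on a spectral decay of the targets that is assumed from experience, and on treating a non-linear layer as if it preserved matrix rank. Without these steps, the evident guarantees are one token per graph or one token per hidden coordinate. We ask for the cost of a data operation when both the dataset and the model may be arbitrarily large.

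**First**, we construct a finite pool of prompts that serves all graphs and all operations, and whose size is independent of the width. **Second**, we prove a nearly matching lower bound, which holds even if each graph may combine the tokens with arbitrary real coefficients. **Third**, we show that full rank controls how well prompts can be shared, in addition to guaranteeing that they exist. The results are worst-case theorems, and all proofs are in the Appendix.

## 2 Background

**Graph Model.** Graphs are finite, nonempty, simple and undirected. Each node has a feature from an *alphabet* $\mathcal X$ of at most $r$ row vectors in the unit ball of $\mathbb R^d$, where $r\ge2$. One-hot atom types are an example. Let $X$ be the feature matrix and let $S=(D+I)^{-1}(A+I)$ average over closed neighborhoods. Fix $0<\alpha<1$ and put $\sigma(s)=\max(s,\alpha s)$. Given a prompt $p\in\mathbb R^d$, a model of depth $L$ computes
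$$
H^{(0)}=X+\mathbf 1p,\qquad H^{(\ell)}=\sigma\big(SH^{(\ell-1)}W_\ell\big),\qquad F(G,p)=\text{mean of the rows of }H^{(L)}.
$$
The $W_\ell$ are $d\times d$ matrices of spectral norm at most 1. By homogeneity, these norm bounds only fix the unit in which errors are measured. The model is *full-rank* if every $W_\ell$ is invertible.

**GPF and GPF-Plus.** GPF uses one prompt for all graphs. We use GPF-Plus as defined by Wang et al. (2025, Appendix A.1): there are $k$ shared tokens, forming the rows of a matrix $P$, and the $i$-th graph receives $p_i=Q_iP$ for a free coefficient vector $Q_i$. Thus the prompts of a batch lie in a common subspace of dimension at most $k$. Our lower bounds concern this scheme. They do not cover node-dependent coefficients or inserted subgraphs.

**Motivations.** Theorem 7 of Wang et al. (2025), whose proof treats GPF-Plus and All-in-One together, asserts that $k$ tokens achieve root mean squared error (RMSE)
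$$
\epsilon_k^*=\Big(\frac1M\sum_{i>k}\lambda_i\Big)^{1/2}. \tag{1}
$$
Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the Gram matrix of the $M$ targets. Singular-value tails also appear in the analysis of prompts that correct an aggregation step (Liu et al., 2026). But the entrywise activation of a rank-$k$ matrix can have much larger rank, so such formulas need not survive a non-linear layer.

Surjectivity arguments based on Brouwer's theorem (Jiang and Haghtalab, 2025) handle non-linearity, but they produce one input for one target. The closest quantitative analogue we know is the size-independent sample complexity $\exp(\tilde\Theta(\epsilon^{-2}))$ of Magen and Shamir (2023), which concerns Lipschitz functions of a trainable linear map. We know of no earlier width-free bound on the tokens needed to simulate data operations through a non-linear GCN.

## 3 What Does a Data Operation Cost?

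### 3.1 Measuring the Cost

A *data operation* is any map $t$ from graphs over $\mathcal X$ to graphs over $\mathcal X$.

**Definition 1 (Token Number).** For a model $F$, an operation $t$ and a batch $G_1,\dots,G_M$, the *token number at error* $\epsilon$ is the least dimension of a subspace containing prompts $p_1,\dots,p_M$ with
$$
\frac1M\sum_{i=1}^M\|F(G_i,p_i)-F(t(G_i),0)\|^2\le\epsilon^2 .
$$
Let $k_L(r,\epsilon)$ be its supremum over all widths, full-rank models of depth $L$, alphabets of size at most $r$, operations and batches.

### 3.2 Linear and One-Layer Models

Two simple cases set the scale.

**Proposition 1.** *If $\sigma$ is replaced by the identity, then $r-1$ tokens simulate every operation on every graph without error. For Leaky-ReLU models with one layer,*
$$
k_1(r,\epsilon)\le\big(1+4\sqrt r/(\alpha\epsilon)\big)^r .
$$

For a fixed alphabet, the cost is therefore constant in the linear case and at most polynomial in $1/\epsilon$ at depth one.

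### 3.3 Two or More Layers

Our main result shows that a second layer makes the cost exponential, and that further layers do not change the power of $\epsilon$ in the exponent.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $L\ge2$. There are $c,C,\epsilon_0>0$ such that for all $r\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$
\frac{c}{\log^{17}(1/\epsilon)}\cdot\frac{\log r}{\epsilon^2}\ \le\ \log k_L(r,\epsilon)\ \le\ C\log^{2L+2}(1/\epsilon)\cdot\frac{\log r}{\epsilon^2}.
$$
*In particular, $k_L(r,\epsilon)=\exp(\epsilon^{-2+o(1)})$ for every fixed $r\ge2$.*

The next section states both halves in stronger forms.

## 4 Upper and Lower Bounds on the Token Number

### 4.1 Upper Bound with Full-Rank Weights

For $0<\epsilon<1$ put
$$
j_\epsilon=\lceil\log_2(11/\epsilon)\rceil,\qquad m_\epsilon=4^{j_\epsilon}\big(15(j_\epsilon+L+1)^2\big)^{L+1}.
$$
For fixed $L$ and small $\epsilon$, we have $m_\epsilon=O(\epsilon^{-2}\log^{2L+2}(1/\epsilon))$.

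**Theorem 2.** *Fix a full-rank model and an alphabet of size at most $r$.*

*(a) For every $y\in\mathbb R^d$ there is a pool of at most $r^{30m_\epsilon}$ prompts such that every graph $G$ has a prompt $p$ in the pool with $\|F(G,p)-y\|\le\epsilon$.*

*(b) There is a pool of at most $r^{31m_\epsilon}$ prompts such that every pair of graphs $G,G'$ has a prompt $p$ in the pool with $\|F(G,p)-F(G',0)\|\le\epsilon$.*

The pool in (b) is chosen before the operation and the batch, and each graph uses just one token.

The difficulty is that we have no width-free control on the size of an exact prompt or on its sensitivity to the graph. We instead approximate the function $F(G,\cdot)$ by a random member of a short list, using multilevel Monte Carlo. We then grow a binary tree of prompts. At each tree node, Brouwer's theorem supplies a prompt that balances a weighted version of the list around the target. If that prompt fails for $G$, one bit of feedback makes constant expected progress in relative entropy. Hence the tree has logarithmic depth and polynomial size in the length of the list.

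Part (a) also gives a valid replacement for (1), for targets that need not come from a data operation.

**Corollary 1.** *For a full-rank model and any batch with targets of norm at most 1, there are at most $(1+2/\epsilon)^k\,r^{30m_\epsilon}$ tokens that achieve RMSE at most $\epsilon_k^*+2\epsilon$.*

### 4.2 Lower Bound for Edge Deletion

Let $t_0$ be the operation that deletes every edge whose endpoints have equal features.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $L\ge2$. There are $c,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$ and the operation $t_0$.*

*(a) For every $K\ge1$ there are a two-letter alphabet, a model whose weights have all singular values in $[1/K,1]$, and a batch whose token number $k$ satisfies*
$$
\log k\ \ge\ c\,\frac{\min\{\epsilon^{-2},(K/\epsilon)^{4/5}\}}{\log^{16}(1/\epsilon)} .
$$
*The targets of this batch span a space of dimension at most $\epsilon^{-2}$.*

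*(b) If $r\ge\epsilon^{-5}$, some full-rank model and batch over at most $r$ letters have token number at least $r^{c/\epsilon^2}$.*

Condition number $K=\epsilon^{-3/2}$ already gives the sharp exponent 2. Even orthogonal weights ($K=1$) can require $\exp(\epsilon^{-4/5+o(1)})$ tokens. On these batches, (1) predicts zero error with at most $\epsilon^{-2}$ tokens, so (1) fails for GPF-Plus by an exponential margin. Since $d$ tokens always suffice, the models involved are necessarily very wide.

In the construction, pooling produces exponentially many separated targets in a space of small dimension. To reach one of them, a prompt must undo the first activation, and this makes the required prompts robustly linearly independent.

### 4.3 From Full Rank to Non-Full Rank

One might expect full rank to be unnecessary once every graph is known to have an error-free prompt. This is false.

**Theorem 4.** *(a) For every model, full-rank or not, there is a pool of at most $r^{m_\epsilon}5^{r^{m_\epsilon}}$ prompts such that every pair $G,G'$ has a prompt $p$ in the pool with*
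$$
\|F(G,p)-F(G',0)\|\le\inf_{p'}\|F(G,p')-F(G',0)\|+\epsilon .
$$

*(b) Fix $\alpha\in(0,1)$ and $L\ge3$, and let $t$ set every feature to zero. There are $c,\epsilon_0>0$ such that for every large $r$, some model and batch over at most $r$ letters have the following properties. Every graph has an error-free prompt, and the token number at error $\epsilon_0$ is at least $2^{cr}$.*

At a small constant error and fixed depth $L\ge3$, the worst-case cost is thus $r^{\Theta(1)}$ with full rank. It is $\exp(r^{\Theta(1)})$ if we assume only that error-free prompts exist.

## 5 Conclusion

For full-rank GCNs of fixed depth at least two, simulating data operations costs $r^{\tilde\Theta(1/\epsilon^2)}$ tokens in the worst case. This confirms that the token number need not grow with the dataset, and shows that it need not grow with the width. It can nevertheless be exponential in the rank of the targets. We have not determined the logarithmic factors. For orthogonal weights, the exponent of $1/\epsilon$ in $\log k$ remains between $4/5$ and $2$.

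# Appendix

## A Theoretical Analysis and Proofs

**Reading Guideline.** The upper bounds use Lemmas 1–3, and the lower bounds use Lemmas 4–6. The two groups are independent. Section A.3 assembles the theorems.

### A.1 Preliminaries and Definitions

We write $|v|$ for the entrywise absolute value, $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma^{j}$ for the $j$-fold composition of $\sigma$. Logarithms are natural, and inequalities between vectors are entrywise. Constants $c,C>0$ depend only on $\alpha$ and $L$ and may change from line to line. We use four standard facts.

- **(F1)** A continuous vector field on a closed Euclidean ball that points strictly outward on the boundary has a zero (Brouwer).
- **(F2)** In the unit ball of an $n$-dimensional normed space, a set with pairwise distances greater than $\delta$ has at most $(1+2/\delta)^n$ points.
- **(F3)** For uniform $g\in\{\pm1\}^d$, we have $\mathbb Ee^{\langle g,a\rangle}\le e^{\|a\|^2/2}$ and $\|a\|/\sqrt2\le\mathbb E|\langle g,a\rangle|\le\|a\|$. The lower constant is due to Szarek (1976).
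- **(F4)** If $v\ne0$ and $\|u-v\|\le\|v\|/20$, then $u/\|u\|$ is within $1/10$ of $v/\|v\|$. Perturbing two vectors in this way changes their cosine by at most $1/5$.

**Definition 2 (Sketch).** Let $\mathcal F$ be a family of maps $\mathbb R^d\to\mathbb R^d$ with a continuous *center* $f_*$, meaning that $\|f(p)-f_*(p)\|\le1$ for all $f\in\mathcal F$ and all $p$. An *$(m,\eta)$-sketch* consists of:

- a list of at most $r^m$ continuous maps $D_\omega$, each with $\sup_p\|D_\omega(p)-f_*(p)\|<\infty$;
- for each $f\in\mathcal F$, a distribution $\nu_f$ on the list with $\mathbb E_{\omega\sim\nu_f}\|D_\omega(p)-f(p)\|^2\le\eta^2$ for every $p$.

The distribution $\nu_f$ does not depend on $p$.

**Definition 3 (Gadget System).** A *$(q,\kappa,N_0)$-system* consists of an alphabet in the unit ball of $\mathbb R^{d_0}$, a point $\bar x$, a $d_0\times d_1$ matrix $U$ with $\|U\|\le1$, and graphs $T_1,\dots,T_q$ with at most $N_0$ nodes each. Let $Y(T)$ be the sum of the rows of $H^{(L)}$ on $T$, computed with zero prompt and weights $I,U,I,\dots,I$. We require:

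- **(G1)** No $T_a$ has an isolated node, and the endpoints of every edge have distinct features with midpoint $\bar x$.
- **(G2)** $Y(T_a)\ge0$ for all $a$.
- **(G3)** Some $d_1\times q$ matrix $R$ satisfies $\|R\|\le1$, $UR=0$ and $Y(T_a)R=\kappa e_a$ for all $a$.

### A.2 Fundamental Lemmas

#### A.2.1 Sketches and Prompt Pools

In this subsection, put $\eta=2^{-j_\epsilon}\le\epsilon/11$, $n=r^{m_\epsilon}$ and $\Phi(p)=\sigma(\cdots\sigma(pW_1)\cdots W_L)$.

The first lemma combines Maurey's sampling argument (Pisier, 1981) with multilevel Monte Carlo (Giles, 2008). Syed and Wang (2023) obtain near-quadratic cost for repeatedly nested expectations by a related recursion.

**Lemma 1.** *For every model, the family of all maps $F(G,\cdot)$ has center $\Phi$ and an $(m_\epsilon,\eta)$-sketch.*

*Proof.* The family $\{p\mapsto x+p:x\in\mathcal X\}$ has the identity as center and has a $(1,0)$-sketch. Every $F(G,\cdot)$ belongs to the family obtained from it by taking $L+1$ convex hulls, separated by the 1-Lipschitz maps $z\mapsto\sigma(zW_\ell)$. Applying a 1-Lipschitz map to a family, its center and its list preserves the parameters of a sketch.

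It remains to treat convex hulls, which keep the same center. Suppose $\mathcal F$ has an $(A4^i,2^{-i})$-sketch for each $1\le i\le j+1$. Call this level $i$. At level 0 use the list $\{f_*\}$, which has error at most 1.

Let $\bar f=\mathbb E_{f\sim\mu}f$ be a convex combination, and put $n_i=3(j+1)4^{j+1-i}$. Independently for each $1\le i\le j+1$ and $1\le s\le n_i$, draw $f\sim\mu$. Then draw $D_{i,s}$ and $D'_{i,s}$ from the distributions of this $f$ at levels $i$ and $i-1$. Define
$$
D=f_*+\sum_{i=1}^{j+1}\frac1{n_i}\sum_{s=1}^{n_i}(D_{i,s}-D'_{i,s}).
$$
This map is continuous, and $D-f_*$ is bounded.

Fix $p$. The expectation of $D(p)$ telescopes to the expectation at level $j+1$, so its bias is at most $2^{-j-1}$. Each difference has second moment at most $(2^{-i}+2^{1-i})^2=9\cdot4^{-i}$. Hence
$$
\mathbb E\|D(p)-\bar f(p)\|^2\le4^{-j-1}+\sum_{i=1}^{j+1}\frac{9\cdot4^{-i}}{n_i}=4^{-j}.
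$$
The number of possible maps $D$ is at most $r^m$, where $m=\sum_i\frac54n_iA4^i=15(j+1)^2A4^j$.

Thus a convex hull uses up one level and multiplies $A$ by at most 15 times the square of the top level. Start with $A=1$ and top level $j_\epsilon+L+1$, and apply this $L+1$ times. ∎

Write $\nu_G$ for the distribution assigned to $F(G,\cdot)$.

**Lemma 2.** *There are at most $5^n$ representative graphs such that every $G$ has a representative $G^\circ$ with $\sup_p\|F(G,p)-F(G^\circ,p)\|\le4\eta$. There are also at most $n$ points such that every $F(G,0)$ is within $\eta$ of one of them.*

*Proof.* Choose a maximal set of graphs whose distributions have pairwise $\ell_1$ distances greater than $1/2$. By (F2) it has at most $5^n$ members. Every $\nu_G$ is within total variation distance $1/4$ of some $\nu_{G^\circ}$.

Fix $p$. By Markov's inequality, the set $\{\omega:\|D_\omega(p)-F(G,p)\|\le2\eta\}$ has $\nu_G$-mass at least $3/4$. The corresponding set for $G^\circ$ has $\nu_G$-mass at least $1/2$. The two sets intersect, which proves the first claim. For the second, take the points $D_\omega(0)$. ∎

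The next lemma uses the relative-entropy potential of multiplicative weights (Hardt and Rothblum, 2010; Arora et al., 2012). We clip the residuals so that the progress per step is independent of $\eta$. We use one bit of feedback so that the branching is independent of $d$.

**Lemma 3.** *For a full-rank model and any $y\in\mathbb R^d$, there is a pool of at most $n^{30}$ prompts that brings every graph within $8\eta$ of $y$.*

*Proof.* Let $\operatorname{clip}(v)=v/\max(\|v\|,4\eta)$. This is the projection of $v/(4\eta)$ onto the unit ball, so it is $1/(4\eta)$-Lipschitz. Put $a_\omega(p)=\operatorname{clip}(D_\omega(p)-y)$.

*Step 1: balancing.* We claim that every distribution $w$ on the list has a prompt $p(w)$ with
$$
\sum_\omega w_\omega\,a_\omega(p(w))=0. \tag{2}
$$
By full rank, $\Phi$ is a homeomorphism of $\mathbb R^d$, so we may use $\xi=\Phi(p)-y$ as the variable. Let $B$ bound all the differences $\|D_\omega(p)-\Phi(p)\|$. On the sphere $\|\xi\|=B+1$, every $\langle D_\omega(p)-y,\xi\rangle$ is positive, and hence so is every $\langle a_\omega(p),\xi\rangle$. Now (F1) gives (2).

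*Step 2: a random tree.* Give the root the uniform distribution on the list. At a node with distribution $w$, store $p=p(w)$ and draw a fresh uniform $g\in\{\pm1\}^d$. The two children receive the distributions
$$
w^\pm_\omega=w_\omega\exp\big(\pm\tfrac14\langle g,a_\omega(p)\rangle\big)/Z^\pm,
$$
where $Z^\pm$ normalizes. By (2) and Jensen's inequality, $Z^\pm\ge1$. By (F3), $\mathbb E\log Z^\pm\le\log\mathbb EZ^\pm\le1/32$. Therefore
$$
\mathbb E\max(\log Z^+,\log Z^-)\le1/16. \tag{3}
$$

*Step 3: routing a graph.* Fix $G$ and start at the root. Stop at a node if its prompt satisfies $\|F(G,p)-y\|\le4\eta$. Otherwise $b=\operatorname{clip}(F(G,p)-y)$ is a unit vector. Move to the child $s=\operatorname{sign}\langle g,b\rangle$, taking $s=+$ in a tie.

By the sketch property, $\bar a=\mathbb E_{\omega\sim\nu_G}a_\omega(p)$ satisfies $\|\bar a-b\|\le1/4$. Conditionally on the past, (F3) gives
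$$
\mathbb E\,s\langle g,\bar a\rangle\ge\mathbb E|\langle g,b\rangle|-\mathbb E|\langle g,\bar a-b\rangle|\ge\tfrac1{\sqrt2}-\tfrac14 .
$$
Together with (3), this yields
$$
\mathbb E\big[\mathrm{KL}(\nu_G\|w)-\mathrm{KL}(\nu_G\|w^s)\big]
=\mathbb E\big[\tfrac14s\langle g,\bar a\rangle-\log Z^s\big]
\ge\tfrac14\big(\tfrac1{\sqrt2}-\tfrac14\big)-\tfrac1{16}>\tfrac1{20}.
$$
The relative entropy starts at most at $\log n$ and is never negative. So the expected number of moves is at most $20\log n$. Keep the first $\lfloor40\log n\rfloor+1$ levels of the tree. They contain at most $2n^{28}$ prompts, and $G$ stops within them with probability at least $1/2$.

*Step 4: all graphs.* Take $3n$ independent trees. The probability that some representative from Lemma 2 fails in all of them is at most $5^n2^{-3n}<1$. Fix trees for which no representative does. They contain at most $6n^{29}\le n^{30}$ prompts, and Lemma 2 gives error at most $8\eta$ for every graph. ∎

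#### A.2.2 Forcing Many Independent Prompts

The next lemma uses the power-series method for the least eigenvalue of a ReLU kernel on separated data (see Oymak and Soltanolkotabi, 2020). We need one matrix that works for all separated families at once. Call a family of nonzero vectors *separated* if all pairwise cosines lie in $[-1/2,1/2]$.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. For all $N\ge1$ and $M\ge2$ there is an $N\times D$ matrix $\Gamma$, for some $D$, whose columns come in opposite pairs, with $\|\Gamma\|\le1$ and $\|\xi\Gamma\|_1\ge\sqrt D\|\xi\|/4$ for all $\xi$. Moreover, every separated family $\xi_1,\dots,\xi_{M'}$ with $M'\le M$ satisfies:*

*(i) the matrix with rows $|\xi_i\Gamma|$ has $M'$ singular values that are at least*
$$
s_0=c_0(\log M)^{-3/4}\min_i\|\xi_i\|;
$$

*(ii) any vectors $w_i$ with $\big\|w_i-|\xi_i\Gamma|\big\|\le s_0/2$ span a space of dimension at least $3M'/4$.*

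*Proof.* For unit vectors $\xi,\xi'$ with inner product $u$ and a standard Gaussian vector $g$, the arc-cosine formula (Cho and Saul, 2009) gives
$$
\mathbb E|\langle g,\xi\rangle||\langle g,\xi'\rangle|=\varphi(u):=\tfrac2\pi\big(\sqrt{1-u^2}+u\arcsin u\big).
$$
Since $\varphi''(u)=\frac2\pi(1-u^2)^{-1/2}$, we have $\varphi(u)=\sum_{j\ge0}a_ju^{2j}$ with all $a_j>0$ and $a_j\asymp j^{-5/2}$. Put $J=\lceil\log_2M\rceil$ and $\theta=\sum_{j\ge J}a_j\asymp(\log M)^{-3/2}$.

Consider the Gram matrix of at most $M$ separated unit vectors. Its entrywise powers are positive semidefinite. For $j\ge J$, its $2j$-th entrywise power has unit diagonal and off-diagonal entries at most $M^{-2}$, so that power is $\succeq I/2$. Hence $(\varphi(\langle\xi_i,\xi_l\rangle))_{i,l}\succeq\theta I/2$.

Take $\Gamma=[\Gamma_0,-\Gamma_0]/(2\sqrt D)$, where $\Gamma_0$ has $D/2$ independent standard Gaussian columns. By the uniform law of large numbers on the sphere, as $D\to\infty$,
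$$
4\langle|\xi\Gamma|,|\xi'\Gamma|\rangle\to\varphi(\langle\xi,\xi'\rangle),\qquad \|\xi\Gamma\|_1/\sqrt D\to1/\sqrt{2\pi}
$$
almost surely and uniformly over unit vectors. Fix a realization in which the first error is at most $\theta/(4M)$ and the second quantity is at least $1/4$. Taking $\xi=\xi'$ gives $\|\Gamma\|\le1$. For separated unit vectors, the Gram matrix of the $|\xi_i\Gamma|$ is $\succeq\theta I/16$. Rescaling the rows proves (i).

If the $w_i$ span dimension $k$, the Eckart–Young theorem gives $(M'-k)s_0^2\le M's_0^2/4$. This proves (ii). ∎

Because the columns are paired, $\xi\Gamma$ is orthogonal to $|\xi'\Gamma|$ for all $\xi,\xi'$.

**Lemma 5.** *Let $L\ge2$ and suppose a $(q,\kappa,N_0)$-system is given. Let $K\ge1$, and let $m\ge1$ be an integer with $s=\lfloor q/m\rfloor\ge256$. Put $M=\lceil s^{m/8}\rceil$ and $\rho=\kappa/(N_0\sqrt m)$. Suppose that, for a sufficiently small constant $c$,*
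$$
\epsilon\le c\rho\min\{1,K(\log M)^{-3/4}\}. \tag{4}
$$
*Then some model with all singular values in $\{1,1/K\}$ and some batch, over an alphabet of the same size, have token number at least $M/2$ for $t_0$. The targets span dimension at most $q$.*

*Proof.* *Step 1: the batch.* A word in $[s]^m$ agrees in more than $m/4$ positions with at most $2^ms^{3m/4}$ words. Greedy selection therefore gives at least $(s^{1/4}/2)^m\ge s^{m/8}$ words that pairwise agree in at most $m/4$ positions. Viewing words as subsets of $[m]\times[s]$, we obtain $M$ sets $z\subset[q]$ of size $m$ with pairwise intersections at most $m/4$.

Let $T_z$ be the disjoint union of the $T_a$ with $a\in z$. It has $N_z\le mN_0$ nodes. To form $G_z$, take a number of disjoint copies of $T_z$ that is divisible by all its degrees. For each node $v$ of $T_z$, divide its copies into groups of size $\deg v$ and make each group a clique.

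By (G1), the operation $t_0$ deletes exactly the added edges. So the target is $y_z=F(T_z,0)$, which lies in the span of the $q$ vectors $F(T_a,0)$. In $G_z$, the closed neighborhood of a copy of $v$ has $\deg v$ nodes with feature $x_v$ and $\deg v$ nodes with feature $2\bar x-x_v$. Hence $SX=\mathbf 1\bar x$ on $G_z$.

*Step 2: the model.* Take $\Gamma$ of size $q\times d_2$ from Lemma 4, for $M$ vectors, and put $V=R\Gamma$. Use three coordinate blocks of sizes $d_0,d_1,d_2$, indicated by superscripts $0,1,2$. Place the features in block 0. Since $UV=0$, the rows of
$$
\big[(I-UU^\top)^{1/2},\ U,\ 0\big]\qquad\text{and}\qquad\big[0,\ V^\top,\ (I-V^\top V)^{1/2}\big]
$$
together form an orthonormal system. Complete them to an orthogonal matrix $O$ in which they are the first and last row blocks. Let $\Pi$ be the orthogonal projection onto the row space of $U$, and set
$$
W_2=O\cdot\operatorname{diag}\big(I,\ \Pi+K^{-1}(I-\Pi),\ I\big),\qquad W_\ell=I\quad(\ell\ne2).
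$$
The first row block of $W_2$ equals that of $O$. By (G2) and (G3),
$$
y_z^1=\frac1{N_z}\sum_{a\in z}Y(T_a)\ge0,\qquad y_z^2=0,\qquad y_z^1R=\frac{\kappa}{N_z}\sum_{a\in z}e_a .
$$
The vectors $y_z^1R$ have norm at least $\rho$ and pairwise cosines in $[0,1/4]$.

*Step 3: the prompts.* Suppose prompts $p_z$ achieve RMSE at most $\epsilon$. At least $3M/4$ of them have error at most $2\epsilon$, and we keep only these.

On $G_z$, every row of $H^{(1)}$ equals $h_z=\sigma((\bar x,0,0)+p_z)$. Thus $F(G_z,p_z)=\sigma^{L-1}(u_z)$, where $u_z=h_zW_2$. The map $\sigma^{L-1}$ fixes nonnegative vectors and has slopes at least $\alpha^{L-1}$. With $\delta=2\epsilon\alpha^{1-L}$, it follows that
$$
\|u_z^1-y_z^1\|\le\delta,\qquad\|u_z^2\|\le\delta .
$$
Inverting $W_2$ and using $\Pi V=0$ gives
$$
h_z^2=\xi_z\Gamma+u_z^2(I-V^\top V)^{1/2},\qquad\text{where }\xi_z=Ku_z^1R .
$$
By (4) we have $\delta\le\rho/20$. By (F4), the $\xi_z$ are separated, and their norms are at least $K\rho/2$.

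Now $p_z^2=\sigma^{-1}(h_z^2)$. The inverse activation is $1/\alpha$-Lipschitz and is given by
$$
\sigma^{-1}(x)=\frac{1+\alpha}{2\alpha}x-\frac{1-\alpha}{2\alpha}|x| .
$$
Let $E$ replace each pair of coordinates of block 2 by their average, with the pairs given by the columns of $\Gamma$. This orthogonal projection annihilates $\xi_z\Gamma$ and fixes $|\xi_z\Gamma|$. Therefore
$$
\Big\|-\frac{2\alpha}{1-\alpha}\,p_z^2E-|\xi_z\Gamma|\Big\|\le\frac{2\delta}{1-\alpha}.
$$
By (4), the right side is at most $s_0/2$ in Lemma 4. So a fixed linear image of the prompts spans dimension at least $\frac34\cdot\frac34M\ge M/2$. ∎

It remains to build many gadgets from two letters, with only a logarithmic loss.

**Lemma 6.** *For $L\ge2$ and $q\ge2$ there is a two-letter $(q,\kappa,N_0)$-system with $\kappa/N_0\ge c\log^{-8}q$.*

*Proof.* *Step 1: the trees.* Put $n=\lfloor16\log q\rfloor+1$. Two random vectors in $\{\pm1\}^n$ have absolute cosine above $1/2$ with probability at most $2e^{-n/8}$. By a union bound there are $q$ separated sign vectors $b$. They remain separated after we add $e_1,\dots,e_n$. Take $\Gamma$ from Lemma 4 with $n$ rows, for $q+n$ vectors. Let $g_i=e_i\Gamma$ and $B=\sum_i|g_i|$.

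The tree $T_b$ has a red root with $n$ blue children. The $i$-th child has degree $2i$ if $b_i=1$ and degree $2i+1$ if $b_i=-1$. Its other neighbors are red leaves. The tree has at most $N_0=(n+1)^2$ nodes.

Put $\tau_0=1/3$ and $\tau_a=a/(a+1)$ for $1\le a\le2n+2$. The fraction of red nodes in a closed neighborhood is below $\tau_0$ at the root. It equals $\tau_1$ at a leaf and $\tau_a$ at a blue node of degree $a$.

*Step 2: the features and $U$.* Let $d_0=4n+6$ and
$$
x(\tau)=d_0^{-1/2}(\tau-\tau_a,\ \tau_a-\tau)_{0\le a\le2n+2}.
$$
The red feature is $x(1)$ and the blue feature is $x(0)$. Both lie in the unit ball, and (G1) holds with $\bar x=x(1/2)$. A node with red fraction $\tau$ has first-layer state $\sigma(x(\tau))$.

For $1\le a\le2n+1$, let $\chi_a$ be the piecewise linear hat function that equals 1 at $\tau_a$ and is supported on $[\tau_{a-1},\tau_{a+1}]$. It is a linear combination of $|\tau-\tau_{a-1}|$, $|\tau-\tau_a|$ and $|\tau-\tau_{a+1}|$ with coefficients $O(n^2)$. Define
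$$
\psi(\tau)=4\chi_1(\tau)B+\sum_{i=1}^n\big(\chi_{2i}(\tau)-\chi_{2i+1}(\tau)\big)g_i .
$$
Since $\sigma(u)+\sigma(-u)=(1-\alpha)|u|$, we can write $\psi(\tau)=\sigma(x(\tau))U_0$. The $O(n)$ rows of $U_0$ lie in $\mathcal E=\operatorname{span}\{B,g_1,\dots,g_n\}$. They have norm $O(n^{7/2})$, because $\|B\|\le n$. Thus $U=\gamma U_0$ has norm at most 1 for $\gamma=cn^{-4}$.

*Step 3: positivity.* The second-layer pre-activations, divided by $\gamma$, are
$$
\frac{b\Gamma}{n+1}\ \text{ at the root},\qquad
\frac{4(a-1)B+b_ig_i}{a+1}\ \text{ at child }i\text{ of degree }a,\qquad
\frac{4B+b_ig_i}{2}\ \text{ at its leaves}.
$$
Since $a\ge2$, every non-root row of $H^{(2)}$ is at least $\gamma B$ and lies in $\mathcal E$. The root row is at least $-\gamma B$. Every closed neighborhood contains a non-root node, so $SH^{(2)}\ge0$. The sum of the rows of $H^{(2)}$ is also nonnegative. Hence $H^{(L)}=S^{L-2}H^{(2)}$, and (G2) holds.

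*Step 4: independence.* The matrix $S$ is reversible with respect to the weights $\deg v+1$. So the sum of the root column of $S^{L-2}$ is
$$
\sum_v\frac{n+1}{\deg v+1}\,(S^{L-2})_{\mathrm{root},v}\ge\frac{n+1}{2n+2}=\frac12 .
$$
Using $\sigma(u)=\frac{1+\alpha}2u+\frac{1-\alpha}2|u|$, we obtain
$$
Y(T_b)\in\mu_b|b\Gamma|+\mathcal E,\qquad\mu_b\ge\frac{(1-\alpha)\gamma}{4(n+1)}\ge cn^{-5}.
$$
Consider the matrix whose rows are the $q$ vectors $|b\Gamma|$ followed by the $n$ vectors $|g_i|$. By Lemma 4(i), its Moore–Penrose inverse is a right inverse of norm at most $Cn$. Let $R_0$ consist of the first $q$ columns of that inverse.

Then $|b\Gamma|R_0=e_b$ and $BR_0=0$. Also $g_iR_0=0$, because $g_i$ is orthogonal to all the rows above. So $R_0$ annihilates $\mathcal E$, and $Y(T_b)R_0=\mu_be_b$. For $\kappa=cn^{-6}$, the matrix $R=R_0\operatorname{diag}(\kappa/\mu_b)$ satisfies (G3). ∎

### A.3 Proofs of the Main Results

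#### A.3.1 Proof of Proposition 1

In a linear model, $F(G,p)=(x_G+p)W_1\cdots W_L$ for some $x_G\in\operatorname{conv}\mathcal X$. The prompt $x_{t(G)}-x_G$ is exact. It lies in $\operatorname{span}(\mathcal X-\mathcal X)$, which has dimension at most $r-1$.

Now let $L=1$. Let $w_j$ be the projection of column $j$ of $W_1$ onto $\operatorname{span}\mathcal X$, so that $\sum_j\|w_j\|^2\le r$. Let $z_v$ and $z'_v$ be the rows of $SX$ for $G$ and $t(G)$. Define $h(w)$ by
$$
\operatorname{mean}_v\sigma(\langle z_v,w\rangle+h(w))=\operatorname{mean}_v\sigma(\langle z'_v,w\rangle).
$$
The left side increases in $h$ with slope at least $\alpha$. So $h$ is well defined, positively homogeneous and $2/\alpha$-Lipschitz. The exact prompt has $(pW_1)_j=h(w_j)$.

Take a $\delta$-net of the unit sphere of $\operatorname{span}\mathcal X$, with $\delta=\alpha\epsilon/(2\sqrt r)$. For $w_j\ne0$, fix a net point $u_j$ within $\delta$ of $w_j/\|w_j\|$. Replacing each such $h(w_j)$ by $\|w_j\|h(u_j)$ causes total error at most $2\delta\sqrt r/\alpha=\epsilon$. The new vector $pW_1$ is a combination of the vectors $(\|w_j\|\mathbf 1[u_j=u])_j$, one for each net point $u$. These do not depend on $G$ or $t$, and (F2) bounds their number. ∎

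#### A.3.2 Proof of Theorem 2 and Corollary 1

Part (a) is Lemma 3. For (b), apply Lemma 3 to each of the at most $n=r^{m_\epsilon}$ points in Lemma 2 and unite the pools. The size is at most $n^{31}$, and the error is at most $9\eta\le\epsilon$.

For the corollary, project the targets onto their best $k$-dimensional subspace, at RMSE cost $\epsilon_k^*$. The projections lie in the unit ball of that subspace, which has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$. Apply (a) to each net point and use the triangle inequality. ∎

#### A.3.3 Proof of Theorem 3

(a) For a small constant $c'>0$, put
$$
m=\Big\lfloor c'\min\{\epsilon^{-2},(K/\epsilon)^{4/5}\}\big/\log^{16}(1/\epsilon)\Big\rfloor,\qquad q=256m .
$$
For small $\epsilon$ we have $m\ge2$ and $q\le\epsilon^{-2}$. Use the system of Lemma 6 in Lemma 5. Then $M=2^m$ and $\rho\ge cm^{-1/2}\log^{-8}(1/\epsilon)$. Condition (4) follows from
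$$
\epsilon\log^8(1/\epsilon)\le c\min\{m^{-1/2},Km^{-5/4}\},
$$
which holds when $c'$ is small enough. So the token number is at least $2^{m-1}$, and the targets span dimension at most $q$.

(b) Put $q=\lfloor r/2\rfloor$ and $x_a=(e_a,-e_a)/\sqrt2\in\mathbb R^{2q}$. Use the alphabet $\{\pm x_a\}$ and $\bar x=0$. Let $U$ be the orthogonal projection onto the span of the $x_a$. The vectors $|x_a|$ are orthonormal and orthogonal to this span.

Let $T_a$ be the disjoint union of two three-node paths, with features $(x_a,-x_a,x_a)$ and $(-x_a,x_a,-x_a)$. Along these paths, the second-layer pre-activations are $\pm x_a$ times the coefficients $\frac{1+\alpha}2(\frac16,\frac19,\frac16)$. Later layers average these positive coefficients and apply $\sigma$ to the common vector. Hence, for some $\beta\ge1/6$ independent of $a$,
$$
Y(T_a)=\beta\big(\sigma^{L-1}(x_a)+\sigma^{L-1}(-x_a)\big)=\beta(1-\alpha^{L-1})|x_a| .
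$$
Taking the $|x_a|$ as the columns of $R$ gives a $(q,\kappa,6)$-system with $\kappa\ge(1-\alpha)/6$.

Apply Lemma 5 with $m=\lfloor c'\epsilon^{-2}\rfloor$ and $K=\max\{1,(\log M)^{3/4}\}$. Condition (4) holds for small $c'$. Since $r\ge\epsilon^{-5}$, we have $\lfloor q/m\rfloor\ge\sqrt r\ge256$ for small $\epsilon$. The token number is therefore at least $r^{m/16}/2$. ∎

#### A.3.4 Proof of Theorem 1

The upper bound is Theorem 2(b). If $r\ge\epsilon^{-5}$, the lower bound follows from Theorem 3(b). Otherwise $\log r\le5\log(1/\epsilon)$, and it follows from Theorem 3(a) with $K=\epsilon^{-3/2}$. ∎

#### A.3.5 Proof of Theorem 4

(a) Lemmas 1 and 2 do not use full rank. For each representative $G^\circ$ and each of the at most $n$ points $y^\circ$ in Lemma 2, choose a prompt that minimizes $\|F(G^\circ,p)-y^\circ\|$ to within $\eta$. The objective of any pair $G,G'$ is uniformly within $5\eta$ of one of these objectives. So the excess error is at most $11\eta\le\epsilon$.

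(b) *Step 1: the model.* Put $N=\lfloor(r-1)/4\rfloor$ and $M=\lfloor e^{N/400}\rfloor$. By Hoeffding's inequality and a union bound, there are $M$ vectors $z\in\{\pm1\}^N$ with pairwise absolute cosines at most $1/10$. Take matrices $\Gamma$ with $N$ rows and $\Gamma'$ with $2N$ rows from Lemma 4, both for $M$ vectors.

Let $u\in\mathbb R^{[N]\times\{\pm1\}}$ and $v\in\mathbb R^N$, and let $w$ have one coordinate per column of $\Gamma$. Write $\mu(v)=\|v\|_1/N$ and define
$$
g_{i,s}=\big(|u_{i,s}|-(sv_i)_+/N\big)_+,\qquad
f(u,v,w)=\big(g\Gamma',\ \ |v|-\mu(v)\mathbf 1,\ \ w-|v\Gamma|\big).
$$
This is a ReLU network with two hidden layers and three matrices of norm $O(1)$. The first hidden layer holds the positive parts of $\pm u,\pm v,\pm w,\pm v\Gamma$. The second holds $g$ and the positive and negative parts of the last two output blocks.

Replace each ReLU by means of the identity
$$
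x_+=\frac{\sigma(x)+\alpha\sigma(-x)}{1-\alpha^2}.
$$
Divide the matrices by a constant so that their norms are at most 1, pad them with zeros to a common square size, and append identity layers. On edgeless graphs, ignoring the padded coordinates, $F(G,p)$ is then a fixed constant $c$ times the mean of $\sigma^{L-2}(f(x+p))$ over the node features $x$.

*Step 2: the batch.* Let $G_z$ have $2N$ isolated nodes with features $(\pm e_{i,z_i},0,0)$ for $i\in[N]$. Including zero, the alphabet has at most $4N+1\le r$ letters. Every target is zero. The prompt $(0,Nz,N|z\Gamma|)$ makes $f$ vanish at every node of $G_z$, so it is error-free.

*Step 3: the prompts.* Suppose $(u,v,w)$ has error at most $2\epsilon_0$ on $G_z$. The last two output blocks do not depend on the node. If $\Gamma'$ has $D'$ columns, then the entries of $\sigma^{L-2}(g\Gamma')$ sum to
$$
\tfrac12(1-\alpha^{L-2})\|g\Gamma'\|_1\ge(1-\alpha)\sqrt{D'}\,\|g\|/8 .
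$$
For a small enough constant $\epsilon_0$, it follows that, with $\delta=10^{-4}$,
$$
\operatorname{mean}_{\text{nodes}}\|g\|\le\delta,\qquad\big\||v|-\mu(v)\mathbf 1\big\|\le\delta,\qquad\big\|w-|v\Gamma|\big\|\le\delta .
$$
For each $i$, one of the two numbers $|u_{i,z_i}\pm1|$ is at least 1. If $z_iv_i<N/2$, the corresponding node has $\|g\|\ge1/2$. This can happen for at most $4\delta N$ indices. Hence $\mu(v)\ge N/4$, and for large $N$,
$$
\|v-\mu(v)z\|\le\delta+2\mu(v)\sqrt{4\delta N}\le\mu(v)\sqrt N/20 .
$$

If the RMSE is at most $\epsilon_0$, this applies to at least $3M/4$ graphs. By (F4), their vectors $v$ are separated, and their norms are at least $N^{3/2}/5$. For large $N$, the number $s_0$ in Lemma 4 exceeds $2\delta$. By Lemma 4(ii), the $w$-blocks of the prompts span dimension at least $M/2\ge2^{cr}$. ∎
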